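\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\att}{Att}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\allowdisplaybreaks

\title{The Sharp Compute Exponent in the Two-Stage\\ Transformer Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

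\begin{document}
\maketitle

\begin{abstract}
Scaling laws describe how the error of a transformer falls with its training compute $\sC$. For multi-layer causal transformers with embedding dimension $d$, arbitrary input distribution and targets in the tangent-kernel space, Yang (2025) stated a two-stage law with excess risk $\wt\Theta(\sC^{-1/7})$ and a transition at $\sC\approx\sN^7$, where $\sN$ is the dataset size.

We determine the optimal law for this problem. For every $d\ge2$, and every fixed depth and context length, the best worst-case excess risk is
\[
\wt\Theta\big(\sC^{-d/(3d-2)}+\sN^{-d/(2d-1)}\big).
\]
The compute exponent always exceeds $1/3$, and the transition occurs before $\sC=\sN^{3/2}$. One pass of averaged stochastic gradient descent (SGD) attains the bound for every input distribution, with no assumption on the kernel spectrum. The main ingredient is an inexpensive initialization that selects neurons by their activation patterns on a few unlabeled inputs. The lower bound holds for every training algorithm and arbitrary real weights, so it covers feature learning. We also obtain the sharp law for rougher targets outside the kernel space, and show that kernel-regime training from independent uniform neurons has the strictly smaller exponent $d/(3d-1)$.
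\end{abstract}

\section{Introduction}

Large language models are designed with the help of empirical power laws that relate loss to model size, data and compute \cite{kaplan,hoffmann}. In these laws, compute is proportional to the number of parameters times the number of examples processed. A theory of scaling should say how this budget is best divided and what error results.

Yang \cite{yang} studied this question for a multi-layer decoder-only transformer on sequence-to-sequence regression. The input distribution is arbitrary, and the target is assumed to lie in the reproducing kernel Hilbert space (RKHS) of the layer-aggregated neural tangent kernel (NTK). The main theorem there states a rate $\sC^{-1/7}$. It requires a positive definite Gram matrix and a model of size $\sM=\Omega(\sN^3e^{cd})$. Its lower bounds are tied to that allocation, and one of them applies only near initialization. Lowering the $\sN^7$ threshold and proving lower bounds outside the lazy regime are both left open in \cite{yang}. We therefore ask:
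\begin{center}
\it What is the smallest risk that any training method can guarantee for these transformers\\ with compute $\sC$ and $\sN$ examples, and does SGD attain it?
\end{center}
We answer both parts up to logarithmic factors; see Table~\ref{tab}. Our contributions are as follows.
\begin{itemize}
\item We show that discrete SGD on all blocks follows its tangent model at every width, once the scaling coefficients are suitably chosen. (See Section~\ref{sec:dyn}.)
\item We introduce a \emph{stratified initialization}. For every input distribution, its tangent space approximates the RKHS ball with squared error $\wt O(\sM^{-d/(d-1)})$. Independent neurons give only $\sM^{-1}$. This yields a risk bound for arbitrary targets with explicit polynomial constants. (See Section~\ref{sec:conv}.)
\item We prove a two-stage law whose upper and lower bounds match in both stages, for a range of smoothness levels. The lower bound allows every algorithm and every division of the budget. (See Section~\ref{sec:law}.)
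\end{itemize}
We use the blocks, the risk and the measure of compute of \cite{yang}. The initialization and scaling coefficients are our own. When all blocks are trained, the output coefficient multiplies the residual branches but not the input. Remark~\ref{rem:literal} treats the unchanged output convention.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& Risk at compute $\sC$ & Size for $\sN$ examples & Compute for $\sN$ examples\\
\midrule
Stated in \cite{yang} & $\sC^{-1/7}$ & $\sN^3$ & $\sN^7$\\
Theorem~\ref{thm:iid} (independent) & $\sC^{-d/(3d-1)}$ & $\sN^{d/(2d-1)}$ & $\sN^{(3d-1)/(2d-1)}$\\
Theorem~\ref{thm:main} (optimal) & $\sC^{-d/(3d-2)}$ & $\sN^{(d-1)/(2d-1)}$ & $\sN^{(3d-2)/(2d-1)}$\\
\bottomrule
\end{tabular}
\caption{RKHS targets and arbitrary input distributions. Constants and logarithms are omitted.}\label{tab}
\end{table}

\section{Related Work}

{\bf Scaling Laws.} Compute-optimal exponents are known for linear and random-feature models with a prescribed power-law spectrum \cite{lin,paquette}. For transformers, \cite{havrilla,lai} bound approximation and estimation errors in nonparametric regression. Cao, Gao and Yin \cite{cao} prove upper and minimax lower bounds in model size and sample size for next-token prediction over a finite vocabulary. Their lower bound, like ours, combines a capacity argument with a statistical one. These transformer results concern constructed networks or empirical risk minimizers, and do not bound the cost of gradient training.

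{\bf Neural Tangent Kernel.} The NTK is due to \cite{jacot}, and linearization by a large output scale is due to Chizat, Oyallon and Bach \cite{chizat}. Shallow transformers are analyzed in the kernel regime in \cite{arda}. Minimax rates in the sample size, under source and capacity conditions, are known for two-layer networks \cite{nitanda,nguyen} and deep ReLU networks \cite{zhou}. We borrow their symmetric initialization. Of these three works, Nguyen and M\"ucke \cite{nguyen} need the smallest width. Their result is for smooth activations. Evaluated at the capacity exponent $(d-1)/d$ of our kernel, it uses width and full-batch iteration count $\sN^{d/(2d-1)}$, which corresponds to $\sC^{-d/(4d-1)}$.

{\bf Random Features.} For linear models under the same capacity condition, the results of \cite{rudi,carratino} correspond to $\sC^{-d/(3d-1)}$. Part~1 of Theorem~\ref{thm:iid} is a transformer counterpart of that rate, and Theorem~\ref{thm:main} goes past it. Sampling by leverage scores is known to reduce the number of features \cite{bachq,rudi}, and it has been proposed for initializing networks \cite{lee}. These scores depend on the unknown input distribution and have to be estimated. Our initialization uses only sign comparisons, and its cost is included in the budget.

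{\bf Approximation and Learning Theory.} Improving on Monte Carlo approximation by stratification is an idea of Makovoz \cite{makovoz}, who chooses the neurons with knowledge of the target. We choose them from unlabeled data, using the sampling argument behind $\epsilon$-nets \cite{hw}, and we control the coefficient norm that determines the number of SGD steps. Our least-squares lemma combines known arguments \cite{clw,bm}. Deriving approximation lower bounds from pseudo-dimension follows Maiorov and Ratsaby \cite{mr}. The harmonic analysis of the kernel is classical; see \cite{bachc,bietti}.

\section{Preliminary}

\subsection{Basic Notations}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\tau$ for the uniform probability measure on the unit sphere of $\R^d$, where $d\ge2$. Put $\chi(w,o)=\mathbf 1\{\ip wo>0\}$. Rows of matrices are treated as column vectors. For an input law $\mu$, let $\|G\|_\mu^2=\E_{X\sim\mu}|G(X)|^2$. Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, the context length $L$, the depth $N$ and the smoothness $\beta$. A tilde over $O$ or $\Theta$ hides logarithms.

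\subsection{Setups}

{\bf Data Distribution.} Examples are independent copies of $(X,Y)\in\R^{L\times d}\times\R^{L\times d}$. The law $\mu$ of $X$ is arbitrary, subject to $|X_\ell|\le1$ for each row. The label is $Y=F^*(X)+\Xi$. Given $X$, the noise $\Xi\in\R^{Ld}$ has mean zero and covariance at most $\xi^2I$, where $\xi>0$. The excess risk of a predictor $F$ is
\[
\Delta\cR(F)=\E|F(X)-Y|^2-\E|F^*(X)-Y|^2=\|F-F^*\|_\mu^2 .
\]
As in the approximation argument of \cite{yang}, we work with the centered target $G^*=F^*-\id$.

{\bf Model Function.} Let $\att(\Lambda,B)=\mathrm{Softmax}(\Lambda B\Lambda^\top+M)\Lambda$, where $M$ is the causal mask. Put $\Lambda_0=X$ and, for $\nu\in[N]$,
\begin{equation}\label{eq:model}
\Lambda_\nu=\Lambda_{\nu-1}+\frac{\omega}{\sqrt m}\relu\big(\att(\Lambda_{\nu-1},\kappa U_\nu)W_\nu\big)A_\nu,
\qquad F(X,\theta)=c_0X+\varepsilon(\Lambda_N-X).
\end{equation}
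The parameter $\theta$ consists of $U_\nu\in\R^{d\times d}$ and $W_\nu,A_\nu^\top\in\R^{d\times m}$, so the model size is $\sM=N(2md+d^2)$. Neuron $i$ of block $\nu$ consists of column $w_{\nu,i}$ of $W_\nu$ and row $a_{\nu,i}$ of $A_\nu$. The model of \cite{yang} has $c_0=\varepsilon$. Our lower bounds allow all values of $c_0,\varepsilon,\omega,\kappa$.

{\bf Target Class.} Fix any matrices $B_1,\dots,B_N\in\R^{d\times d}$, which will be the initial values of $\kappa U_\nu$. Let $o_{\nu,\ell}=o_{\nu,\ell}(X)$ be row $\ell$ of $\att(X,B_\nu)$. It is a convex combination of tokens, so $|o_{\nu,\ell}|\le1$. Let $\cH$ consist of the functions with rows
\begin{equation}\label{eq:H}
G_\ell(X)=\sum_{\nu=1}^N\E_{w\sim\tau}\big[V_\nu(w)\,o_{\nu,\ell}\,\chi(w,o_{\nu,\ell})\big],
\qquad V_\nu\in L^2(\tau;\R^{d\times d}).
\end{equation}
The squared norm $\|G\|_\cH^2$ is the minimum of $\sum_\nu\E|V_\nu(w)|^2$ over such representations. By Cauchy--Schwarz, $\|G\|_\mu\le\sqrt{NL}\,\|G\|_\cH$.

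This is the RKHS of the layer-aggregated NTK $\sum_\nu\ip{o_\nu}{o'_\nu}\E_w[\chi(w,o_\nu)\chi(w,o'_\nu)]\,I_d$. The tangent features of $A_\nu$ are included, by taking $V_\nu(w)=c(w)w^\top$. In the scaling of \cite{yang}, $\kappa$ and $\omega$ vanish as $m\to\infty$. That limit corresponds to $B_\nu=0$, where $o_{\nu,\ell}$ is the mean of the first $\ell$ tokens.

\begin{definition}[Problem class]\label{def:class}
Let $\beta\in(1/2,d/2]$ and $\rho>0$. A data distribution as above belongs to $\cP_\beta(\rho,\xi)$ if, for every $K\ge1$, there is $G\in\cH$ with
\[
\|G^*-G\|_\mu\le\rho K^{-\beta}\qquad\text{and}\qquad\|G\|_\cH\le\rho K^{d/2-\beta}.
\]
\end{definition}

This is the usual interpolation condition of kernel regression. The realizable case $\|G^*\|_\cH\le\rho$ is contained in $\cP_{d/2}(\rho,\xi)$, and all our lower bounds for $\beta=d/2$ use such targets. Smaller values of $\beta$ admit targets outside $\cH$.

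\begin{definition}[Learners and compute]\label{def:learner}
A \emph{learner} fixes a width and a number $n$, reads $n$ examples, and returns a network \eqref{eq:model} by any measurable, possibly randomized, rule. It has budget $(\sC,\sN)$ if $\sM n\le\sC$ and $n\le\sN$. Let $\cR^*(\sC,\sN)$ be the infimum of the numbers $e$ for which some learner with this budget satisfies $\Pr[\Delta\cR\le e]\ge0.9$ on every distribution in $\cP_\beta(\rho,\xi)$.
\end{definition}

A run of $\sT$ steps with batch size $|\mathbb B|$ reads at most $\sT|\mathbb B|$ examples and is charged $\sM\sT|\mathbb B|$ in \cite{yang}. Every such run is therefore covered, whatever its optimizer or number of epochs.

\section{Learning Dynamics at Small Width}\label{sec:dyn}

Section~\ref{sub:train} specifies the training rule, and Section~\ref{sub:tangent} reduces it to linear least squares.

\subsection{Initialization and Training}\label{sub:train}

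\begin{definition}[Balanced SGD]\label{def:sgd}
Let $m=2dJ$. Each block $\nu$ has a \emph{pool} of at most $m^2$ independent draws from $\tau$, and \emph{directions} $q_{\nu,1},\dots,q_{\nu,J}$ selected from its pool. Repetitions are allowed. Pools and directions are independent of the training examples. Each direction $q$ gives the $2d$ neurons $(w,a)=(q,\pm e_l)$, $l\in[d]$.

For a scale $\alpha\ge1$, set $c_0=1$, $\varepsilon=\alpha^2$, $\omega=\kappa=1/\alpha$ and $U_\nu=\alpha B_\nu$. This defines $\theta_0$. For $0<\eta\le1/(4NL)$, update all parameters by
\[
\theta_t=\theta_{t-1}-\frac{\eta}{2\alpha^2}\nabla_\theta|F(X_t,\theta_{t-1})-Y_t|^2,\qquad t\in[\sT].
\]
The gradient is computed by backpropagation with $\relu'(0)=0$. The output is $\bar F=F(\cdot,\bar\theta)$, where $\bar\theta=\sT^{-1}\sum_{t=0}^{\sT-1}\theta_t$.
\end{definition}

Neurons cancel in pairs, so every block is initially the identity.

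\subsection{Reduction to the Tangent Model}\label{sub:tangent}

Write $\theta=\theta_0+u/\alpha$, with components $u^U_\nu$, $u^W_{\nu,i}$, $u^A_{\nu,i}$, and mark initial weights by a superscript $0$. Define the linear map $\Phi(X):\R^\sM\to\R^{L\times d}$ by
\begin{equation}\label{eq:Phi}
(\Phi(X)u)_\ell=\frac1{\sqrt m}\sum_{\nu,i}\Big(a^0_{\nu,i}\ip{u^W_{\nu,i}}{o_{\nu,\ell}}+u^A_{\nu,i}\ip{w^0_{\nu,i}}{o_{\nu,\ell}}\Big)\chi(w^0_{\nu,i},o_{\nu,\ell}).
\end{equation}
Cauchy--Schwarz gives $\|\Phi(X)\|_{\rm op}^2\le2NL$. With $\Phi_t=\Phi(X_t)$, the tangent iterates are
\[
v_0=0,\qquad v_t=v_{t-1}-\eta\Phi_t^\top(\Phi_tv_{t-1}+X_t-Y_t),\qquad\bar v=\frac1\sT\sum_{t=0}^{\sT-1}v_t .
\]

\begin{lemma}[Learning dynamics]\label{lem:couple}
Let $S\ge1$, $h>0$ and $\delta\in(0,1)$. There is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$ and every distribution with $\E|Y-X|^2\le S^2$,
\[
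\Pr\big[\|\bar F-\id-\Phi\bar v\|_\mu^2\le h\big]\ge1-\delta.
\]
It is a polynomial in $(m,\sT,S,1/h,1/\delta)$ whose coefficients depend only on $d,L,N$ and the $B_\nu$.
\end{lemma}

\begin{proof}[Proof Sketch]
Hidden states move by order $\alpha^{-2}$. An activation can change only near a random hyperplane or at a very short attention output. The first case is rare and the second contributes little. The tangent recursion is nonexpansive, so errors accumulate only linearly in $\sT$. Appendix~\ref{app:couple} has the full proof.
\end{proof}

\section{Convergence, Approximation, and Generalization}\label{sec:conv}

\subsection{Convergence of the Tangent Iterates}

\begin{lemma}\label{lem:sgd}
Fix the initialization, and let $\lambda_1\ge\dots\ge\lambda_\sM$ be the eigenvalues of $H=\E[\Phi(X)^\top\Phi(X)]$. For every $u\in\R^\sM$,
\[
\E\|\Phi\bar v-G^*\|_\mu^2\le2\|\Phi u-G^*\|_\mu^2+\frac{|u|^2}{\eta\sT}+\frac{2\xi^2}{\sT}\sum_{j=1}^{\sM}\min\{1,\eta\sT\lambda_j\}.
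\]
\end{lemma}

The proof is in Appendix~\ref{app:sgd}. To use the lemma, we need a small set of directions for which every $G\in\cH$ has an accurate approximation $\Phi u$ with bounded $|u|$.

\subsection{Stratified Initialization}

A \emph{probe} is a pair $(X',\ell')$, where $X'\sim\mu$ is an unlabeled input and $\ell'$ is an independent uniform position. Given $r$ independent probes, the \emph{signature} of a vector $w$ in block $\nu$ is the list of the $r$ bits $\chi(w,o_{\nu,\ell'}(X'))$.

\begin{definition}[Stratified directions]\label{def:strat}
For an integer $k\ge1$, put $r=\lfloor k^{1/(d-1)}\rfloor$, $P=kr$ and $J=6k$. Draw $r$ probes. Then do the following independently in each block.
\begin{enumerate}
\item Draw a pool of $P$ vectors from $\tau$ and sort it by signature.
\item Split each signature class into as few groups of size at most $r$ as possible.
\item Take two directions from each group: its first member, and a uniformly random member.
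\item Repeat any direction until there are $J$ of them.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:sig} there are almost surely at most $2r^{d-1}$ classes. Hence there are at most $P/r+2r^{d-1}\le3k$ groups, and the definition makes sense. The width is $m=12dk$.

The signatures require $Nkr^2$ inner products in $\R^d$, and radix sorting costs no more. We therefore charge the whole method, including initialization,
\begin{equation}\label{eq:cost}
\sM(\sT+r^2)\ \text{units of compute}\qquad\text{and}\qquad\sT+r\ \text{examples}.
\end{equation}
For fixed $L$, its number of arithmetic operations is at most a constant times this charge.

\subsection{Approximation and Generalization}

\begin{lemma}[Approximation for every input law]\label{lem:approx}
For every $\mu$ and $G\in\cH$, there is a vector $u$, depending on the stratified initialization, such that $\E[\Phi(X)u]=G(X)$ for every $X$ and
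\[
\E\|\Phi u-G\|_\mu^2\le\frac{4L\log(ek)}{k^{d/(d-1)}}\|G\|_\cH^2,\qquad\E|u|^2\le12d\,\|G\|_\cH^2 .
\]
\end{lemma}

\begin{proof}[Proof Sketch]
The whole pool approximates $G$ with squared error of order $1/P$. Members of one group disagree on an $\wt O(1/r)$ fraction of tokens. Estimate the contribution of each group by its random member, and use the first member as a control variate. The variance then falls from order $1/k$ to $\wt O(1/(kr))$. Appendix~\ref{app:approx} has the full proof.
\end{proof}

\begin{theorem}[Risk of the trained transformer]\label{thm:oracle}
Consider any distribution with $\E|Y-X|^2\le S^2$, where $S\ge1$, and any integers $k,\sT\ge1$. Run balanced SGD with stratified directions, $\eta=1/(4NL)$, and $\alpha$ above a suitable polynomial in $(m,\sT,S,1/\xi,1/\delta)$. With probability at least $1-\delta$, we have $\Delta\cR(\bar F)\le5\mathcal B/\delta$, where
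\[
\mathcal B=\inf_{G\in\cH}\Big\{2\|G^*-G\|_\mu^2+\Big(\frac{8L\log(ek)}{k^{d/(d-1)}}+\frac{48dNL}{\sT}\Big)\|G\|_\cH^2\Big\}+\frac{2\xi^2\sM}{\sT}.
\]
\end{theorem}

\begin{proof}
For $G\in\cH$, take $u$ from Lemma~\ref{lem:approx}. Unbiasedness gives
$\E\|\Phi u-G^*\|_\mu^2=\|G-G^*\|_\mu^2+\E\|\Phi u-G\|_\mu^2$.
Averaging Lemma~\ref{lem:sgd} over the initialization and taking the infimum over $G$ yields $\E\|\Phi\bar v-G^*\|_\mu^2\le\mathcal B$. By Markov's inequality, this squared norm is at most $2\mathcal B/\delta$ with probability at least $1-\delta/2$. Apply Lemma~\ref{lem:couple} with failure probability $\delta/2$ and $h=\xi^2/\sT$. On both events, $\Delta\cR(\bar F)\le4\mathcal B/\delta+2h\le5\mathcal B/\delta$.
\end{proof}

The bound involves no smallest eigenvalue and no factor exponential in $d$. For example, if $\|G^*\|_\cH\le\rho$, then the choice $\sT=k^2$ gives risk $\mathrm{poly}(d,L,N)(\rho^2+\xi^2)\,\wt O(\sC^{-1/3})$ for every $k$.

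\section{Scaling Law}\label{sec:law}

Section~\ref{sub:main} states the joint law and its single-variable forms. Section~\ref{sub:fail} describes when the optimal exponent is lost.

\subsection{The Optimal Law and Its Transition}\label{sub:main}

\begin{theorem}[Sharp two-stage scaling law]\label{thm:main}
Fix $d\ge2$, $L$, $N$, the matrices $B_\nu$, and $\beta\in(1/2,d/2]$. Put $s=\rho^2/\xi^2$ and
\[
K_*=\min\Big\{(s\sC)^{1/(2\beta+2d-2)},\ (s\sN)^{1/(2\beta+d-1)}\Big\}.
\]
Whenever $K_*$ exceeds a constant depending on $(d,L,N,\beta,s)$,
\[
\frac{\rho^2K_*^{-2\beta}}{\log K_*}\ \lesssim\ \cR^*(\sC,\sN)\ \lesssim\ \rho^2K_*^{-2\beta}\log K_* .
\]
Balanced SGD with stratified directions attains the upper bound, with its cost counted as in \eqref{eq:cost}. In particular, the threshold $\sC^*=\sN(s\sN)^{(d-1)/(2\beta+d-1)}$ separates two stages.
\begin{itemize}
\item \emph{Stage I (compute-starved).} If $\sC\le\sC^*$, then $\cR^*=\rho^2\,\wt\Theta\big((s\sC)^{-\beta/(\beta+d-1)}\big)$.
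\item \emph{Stage II (data-limited).} If $\sC\ge\sC^*$, then $\cR^*=\rho^2\,\wt\Theta\big((s\sN)^{-2\beta/(2\beta+d-1)}\big)$.
\end{itemize}
For targets with $\|G^*\|_\cH\le\rho$, the same statements hold with $\beta=d/2$. The two exponents are then $d/(3d-2)$ and $d/(2d-1)$.
\end{theorem}

\begin{proof}[Proof Sketch]
By Theorem~\ref{thm:oracle}, risk $\wt O(\rho^2K^{-2\beta})$ is reached with $\sM\asymp K^{d-1}$ and $\sT\asymp K^{2\beta+d-1}/s$. By the next theorem, neither quantity can be reduced by more than logarithmic factors. Appendix~\ref{app:main} has the full proof.
\end{proof}

\begin{theorem}[Lower bound for every algorithm]\label{thm:lower}
For every learner with model size $\sM$ that reads $n$ examples, there is a distribution in $\cP_\beta(\rho,\xi)$ on which, with probability at least $1/2$,
\[
\Delta\cR\ \gtrsim\ \rho^2\Big[(\sM\log^2\sM)^{-2\beta/(d-1)}+(1+sn)^{-2\beta/(2\beta+d-1)}\Big].
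\]
The second term is a lower bound for every estimator, whether or not it returns a network.
\end{theorem}

\begin{proof}[Proof Sketch]
Spherical harmonics of degree at most $K$ give $\exp(\Omega(K^{d-1}))$ well-separated targets. Fano's inequality then gives the second term. By causality, the first output row is a ReLU network of the first token. Its pseudo-dimension limits how many of these targets the model can approximate, which gives the first term. Appendix~\ref{app:lower} has the full proof.
\end{proof}

{\bf Single-Variable Laws.} For fixed $\rho$ and $\xi$, Theorem~\ref{thm:lower} and the upper bound \eqref{eq:K} below give the optimal risk when only one resource is limited.
\begin{itemize}
\item \emph{Model-Law.} With $\sM$ parameters it is $\wt\Theta(\sM^{-2\beta/(d-1)})$. For RKHS targets the exponent is $d/(d-1)>1$, whereas the Model-Law of \cite{yang} has exponent at most $1/3$.
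\item \emph{Data-Law.} With $\sN$ examples it is $\wt\Theta(\sN^{-2\beta/(2\beta+d-1)})$.
\item \emph{Time-Law.} With $\sT$ steps that each read one example it is $\wt\Theta(\sT^{-2\beta/(2\beta+d-1)})$.
\end{itemize}

{\bf Discussion.} Theorem~\ref{thm:lower} also determines the allocation. In Stage~I, every learner with the optimal rate must have
\[
\sM=\wt\Theta\big(\sC^{(d-1)/(2\beta+2d-2)}\big),\qquad n=\wt\Theta\big(\sC^{(2\beta+d-1)/(2\beta+2d-2)}\big).
\]
So the model grows more slowly than the data. For fixed $\beta$ and large $d$, both exponents approach $1/2$, the proportional allocation observed in \cite{hoffmann}.

\begin{remark}[The output convention $F=\varepsilon\Lambda_N$]\label{rem:literal}
Take $c_0=\varepsilon=1$ and $\omega=\alpha$, and update only the last block. The earlier blocks remain the identity, so this run coincides with Definition~\ref{def:sgd} at depth one. Suppose all $B_\nu$ are equal, as in the limit $B_\nu=0$ of \cite{yang}. Replacing $(V_\nu)$ by $\sum_\nu V_\nu$ shows that the one-block norm is at most $\sqrt N\|G\|_\cH$. In this case Theorem~\ref{thm:main} therefore also holds for learners restricted to $c_0=\varepsilon$.
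\end{remark}

\begin{remark}[The rates stated in \cite{yang}]
The lower bound $\sC^{-1/7}$ in \cite{yang} is derived at $\sM=\Theta(\sN^3)$, and Theorem~\ref{thm:main} shows that it is not a limit of the architecture. That paper also states a Data-Law $O(\xi^2/\sN)$. By Theorem~\ref{thm:lower}, no estimator attains this rate uniformly over a ball of $\cH$. The discrepancy arises in its covering lemma, where the logarithm of a covering number $O(1)^{\sM}$ is bounded by $O(1)$. Our proofs use no result of \cite{yang}.
\end{remark}

\subsection{Potential Failures of the Optimal Rate}\label{sub:fail}

{\bf Independent Neurons.} Suppose the directions in Definition~\ref{def:sgd} are independent draws from $\tau$, with no selection. The exponent then still exceeds $1/3$, but it is no longer optimal.

\begin{theorem}\label{thm:iid}
Consider independent directions and targets with $\|G^*\|_\cH\le\rho$. Let constants depend also on $\rho$ and $\xi$, and let $\sC$ be large.
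\begin{enumerate}
\item Balanced SGD with suitable $J,\sT,\eta,\alpha$ and $\sM\sT\le\sC$ has $\Delta\cR\lesssim\sC^{-d/(3d-1)}\log\sC$ with probability at least $0.9$, for every such distribution.
\item Fix any $J$ and any estimator that reads at most $\sC/\sM$ examples and returns a function $\id+\Phi u$. On some such distribution, $\Delta\cR\gtrsim\sC^{-d/(3d-1)}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The inputs may concentrate in a region of diameter about $1/\sM$ that no random hyperplane meets. This forces approximation error of order $1/\sM$. Stratification avoids the loss by retaining the rare pool vectors whose hyperplanes do meet the data. Appendix~\ref{app:iid} proves both parts.
\end{proof}

{\bf Scope.} Our results concern squared loss, fixed depth and exact arithmetic. The lower bound measures compute as parameters times examples, so it does not apply to sparsely activated models or to models that grow during training. The upper bound is attained in the kernel regime, where the attention patterns barely move. Since the law is a worst-case statement, feature learning may still help on targets with additional structure.

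\section{Conclusion}

For causal transformers with RKHS targets and arbitrary inputs, the optimal excess risk is $\wt\Theta(\sC^{-d/(3d-2)}+\sN^{-d/(2d-1)})$. One pass of SGD attains it, and no training algorithm improves either exponent. In the kernel regime, independent uniform neurons miss this rate by a polynomial factor, and a small unlabeled sample is enough to recover it.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Technical Preliminary}

We use the following published results.

\begin{fact}[\cite{cover}]\label{f:cells}
The complement of at most $r$ hyperplanes through the origin of $\R^d$ has at most $2\sum_{j<d}\binom{r-1}{j}\le2r^{d-1}$ components.
\end{fact}

\begin{fact}[\cite{bhlm}]\label{f:pdim}
The real-valued functions computed by a ReLU architecture with $p\ge2$ real parameters and $l$ layers have pseudo-dimension $O(pl\log p)$.
\end{fact}

\begin{fact}[\cite{haussler}]\label{f:cover}
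Let a class of $[0,1]$-valued functions have pseudo-dimension at most $D$. For every probability measure and $t\in(0,1)$, it has an $L^1$ cover of radius $t$ consisting of at most $e(D+1)(2e/t)^D$ of its members.
\end{fact}

\begin{fact}[\cite{muller}]\label{f:harm}
The spherical harmonics of degree $j\ge1$ form a space of dimension $\asymp j^{d-2}$. The squares of an $L^2(\tau)$-orthonormal basis sum to this dimension at every point. Let $P_{j,d}$ be the Legendre polynomial in dimension $d$, with $P_{j,d}(1)=1$. By the Funk--Hecke formula, every harmonic $\psi$ of degree $j$ satisfies, for $|x|=1$,
\[
\E_{w\sim\tau}[\psi(w)\chi(w,x)]=b_j\psi(x),\qquad b_j=c_d\int_0^1P_{j,d}(t)(1-t^2)^{(d-3)/2}\,dt,\quad c_d>0.
\]
\end{fact}

We need the size of $b_j$ for odd $j=2i+1$. Integrate the Legendre equation
\[
\big((1-t^2)^{(d-1)/2}P_{j,d}'\big)'=-j(j+d-2)(1-t^2)^{(d-3)/2}P_{j,d}
\]
over $[0,1]$, and use $P'_{j,d}=\frac{j(j+d-2)}{d-1}P_{j-1,d+2}$. This gives
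\begin{equation}\label{eq:bj}
|b_j|=\frac{c_d}{d-1}|P_{2i,d+2}(0)|=\frac{c_d}{d-1}\prod_{l=0}^{i-1}\frac{2l+1}{2l+d+1}\asymp j^{-d/2}.
\end{equation}

\section{Learning Dynamics}

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

In this subsection, constants may also depend on the $B_\nu$. Write $F_u=F(\cdot,\theta_0+u/\alpha)$, and let $\wt\Phi(X,u)$ be its backpropagation Jacobian with respect to $u$. In Steps 1--3 we assume
\[
|u|\le R,\qquad R\ge1,\qquad\alpha\ge\max\{6NR,\sqrt m\}.
\]
In particular $|w_{\nu,i}|\le2$ and $|a_{\nu,i}|\le2$.

{\bf Step 1: Forward pass.} Let $\varphi_\nu(o)=m^{-1/2}\sum_i\relu(\ip{w_{\nu,i}}o)a_{\nu,i}$, applied row by row. Put $\wt O_\nu=\att(\Lambda_{\nu-1},B_\nu+u^U_\nu/\alpha^2)$. Then
\[
\Lambda_\nu=\Lambda_{\nu-1}+\alpha^{-1}\varphi_\nu(\wt O_\nu),\qquad F_u(X)-X=\alpha\sum_\nu\varphi_\nu(\wt O_\nu).
\]
The initial neurons cancel in pairs. Omitting the index $\nu$, we therefore have
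\begin{equation}\label{eq:exact}
\alpha\varphi(o)=\frac1{\sqrt m}\sum_i\Big[\alpha\big(\relu(\ip{w_i}o)-\relu(\ip{w_i^0}o)\big)a_i^0+\relu(\ip{w_i}o)u_i^A\Big].
\end{equation}
Hence $|\alpha\varphi(o)|\le3R|o|$. If the rows of $\Lambda_{\nu-1}$ have norm at most $2$, so do those of $\wt O_\nu$, and block $\nu$ moves each row by at most $6R/\alpha^2\le1/N$. By induction, all hidden rows have norm at most $2$. The map $\att$ is smooth, and its arguments stay in a fixed compact convex set. So for every $X$, the rows $\wt o_{\nu,\ell}$ of $\wt O_\nu$ and the output satisfy
\begin{equation}\label{eq:forward}
|\wt o_{\nu,\ell}-o_{\nu,\ell}|\lesssim R/\alpha^2,\qquad|F_u(X)-X|\lesssim R .
\end{equation}

{\bf Step 2: Regular inputs.} Let $\zeta\in(0,1]$. Call $X$ \emph{regular} if $|\ip w{o_{\nu,\ell}}|\ge\zeta|o_{\nu,\ell}|$ for all $\nu$, all $\ell$ and all $w$ in the pool of block $\nu$. By a union bound over the pools, a fixed $X$ is irregular with probability at most $p_\zeta:=cm^2\zeta$.

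Let $X$ be regular. Abbreviate $o=o_{\nu,\ell}$ and $\wt o=\wt o_{\nu,\ell}$, and let $w$ lie on the segment from $w_i^0$ to $w_i$. By \eqref{eq:forward},
\begin{equation}\label{eq:pre}
|\ip w{\wt o}-\ip{w_i^0}o|\lesssim R/\alpha.
\end{equation}
If $\chi(w,\wt o)\ne\chi(w_i^0,o)$, then $\zeta|o|\le|\ip{w_i^0}o|\lesssim R/\alpha$, so both $o$ and $\wt o$ have norm $O(R/(\alpha\zeta))$. Whether or not the indicators agree, it follows that
\begin{equation}\label{eq:gate}
|\wt o\,\chi(w,\wt o)-o\,\chi(w_i^0,o)|\lesssim R/(\alpha\zeta).
\end{equation}
Evaluate \eqref{eq:exact} at $\wt o$. The coefficient of $a_i^0$ inside the brackets is
\[
\int_0^1\ip{u_i^W}{\wt o}\,\chi(w_i^0+tu_i^W/\alpha,\wt o)\,dt .
\]
Apply \eqref{eq:gate} to this integral and \eqref{eq:pre} to the other term. Summing over $i$ by Cauchy--Schwarz gives
$|F_u(X)-X-\Phi(X)u|\lesssim R^2/(\alpha\zeta)$.

{\bf Step 3: Jacobian.} Fix a unit vector $y\in\R^\sM$, and let a dot denote the chain-rule derivative in direction $y$. Let $D_\nu$ be this derivative of $\alpha\varphi_\nu(\wt O_\nu)$. Then
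\[
\wt\Phi(X,u)y=\sum_\nu D_\nu,\qquad\dot\Lambda_\nu=\alpha^{-2}\sum_{\nu'\le\nu}D_{\nu'}.
\]
The part of $D_\nu$ that comes from $W_\nu$ and $A_\nu$ is the matrix $E_\nu$ with rows
\[
\frac1{\sqrt m}\sum_i\Big[a_i\ip{y_i^W}{\wt o}\chi(w_i,\wt o)+y_i^A\relu(\ip{w_i}{\wt o})\Big].
\]
We have $|E_\nu|\lesssim1$. For regular $X$, the bounds \eqref{eq:pre}, \eqref{eq:gate} and $|a_i-a_i^0|\le R/\alpha$ give $|\sum_\nu E_\nu-\Phi(X)y|\lesssim R/(\alpha\zeta)$.

The rest of $D_\nu$ passes through $\wt O_\nu$. The Jacobian of $\varphi_\nu$ in its input has norm at most $4\sqrt m$, and the derivative of $\kappa U_\nu$ has norm at most $\alpha^{-2}$. Thus
\[
|D_\nu-E_\nu|\lesssim\alpha\sqrt m\,\big(|\dot\Lambda_{\nu-1}|+\alpha^{-2}\big)\le\frac{\sqrt m}{\alpha}\Big(1+\sum_{\nu'<\nu}|D_{\nu'}|\Big).
\]
Induction on $\nu$ gives $|D_\nu|\lesssim1$ and $|D_\nu-E_\nu|\lesssim\sqrt m/\alpha$. Together with Step 2, for regular $X$,
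\begin{equation}\label{eq:gamma}
|F_u(X)-X-\Phi(X)u|+\|\wt\Phi(X,u)-\Phi(X)\|_{\rm op}\le\gamma:=\frac{c(R^2+\sqrt m)}{\alpha\zeta}.
\end{equation}

{\bf Step 4: Trajectory.} Put $S'=S\sqrt{3\sT/\delta}$ and $R=2\sT S'$, and suppose $\sT p_\zeta\le\delta/3$. By Markov's inequality and union bounds, the following hold together with probability at least $1-\delta$:
\begin{itemize}
\item $|Y_t-X_t|\le S'$ for all $t\in[\sT]$;
\item all training inputs are regular;
\item the irregular inputs have $\mu$-measure at most $3p_\zeta/\delta$.
\end{itemize}
Work on this event. Since $\|I-\eta\Phi_t^\top\Phi_t\|_{\rm op}\le1$ and $\eta\|\Phi_t\|_{\rm op}\le1$, we have $|v_t|\le tS'\le R/2$. Let $u_t=\alpha(\theta_t-\theta_0)$, $F_t=F_{u_{t-1}}(X_t)$ and $\wt\Phi_t=\wt\Phi(X_t,u_{t-1})$. Then $u_t=u_{t-1}-\eta\wt\Phi_t^\top(F_t-Y_t)$, and so
\begin{align*}
u_t-v_t={}&(I-\eta\Phi_t^\top\Phi_t)(u_{t-1}-v_{t-1})\\
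&-\eta(\wt\Phi_t-\Phi_t)^\top(F_t-Y_t)-\eta\Phi_t^\top(F_t-X_t-\Phi_tu_{t-1}).
\end{align*}
If $|u_{t-1}|\le R$, the second line has norm at most $c'\gamma R$, by \eqref{eq:forward} and \eqref{eq:gamma}. Suppose $c'\sT\gamma R\le1$. Induction then gives $|u_t-v_t|\le c't\gamma R$ and $|u_t|\le R$ for all $t\le\sT$. The average $\bar u$ therefore satisfies $|\bar u|\le R$ and $|\bar u-\bar v|\le c'\sT\gamma R$. Using \eqref{eq:gamma} on regular inputs and \eqref{eq:forward} on the others,
\[
\|\bar F-\id-\Phi\bar v\|_\mu^2\lesssim(\sT\gamma R)^2+R^2p_\zeta/\delta .
\]
First choose $\zeta$ so that $\sT p_\zeta\le\delta/3$ and the second term contributes at most $h/2$. Then choose $\alpha_0\ge\max\{6NR,\sqrt m\}$ so that $c'\sT\gamma R\le1$ and the first term contributes at most $h/2$. Both $1/\zeta$ and $\alpha_0$ are polynomially bounded as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}

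Write $v_t=y_t+z_t$, where $y_0=z_0=0$ and
\[
y_t=y_{t-1}-\eta\Phi_t^\top\big(\Phi_ty_{t-1}-G^*(X_t)\big),\qquad z_t=(I-\eta\Phi_t^\top\Phi_t)z_{t-1}+\eta\Phi_t^\top\Xi_t .
\]
Given all inputs, $y_t$ is deterministic and $z_t$ has mean zero. Hence
\[
\E\|\Phi\bar v-G^*\|_\mu^2=\E\|\Phi\bar y-G^*\|_\mu^2+\E[\bar z^\top H\bar z].
\]

{\bf Signal.} Put $f_t=\Phi_ty_{t-1}-G^*(X_t)$ and $g_t=\Phi_tu-G^*(X_t)$. Since $\eta\|\Phi_t\|_{\rm op}^2\le1/2$,
\[
|y_t-u|^2-|y_{t-1}-u|^2\le-2\eta\ip{f_t}{f_t-g_t}+\tfrac\eta2|f_t|^2\le-\eta|f_t|^2+2\eta|g_t|^2 .
\]
Sum over $t$ and take expectations. Because $X_t$ is independent of $y_{t-1}$, we have $\E|f_t|^2=\E\|\Phi y_{t-1}-G^*\|_\mu^2$. Jensen's inequality now gives
\[
\E\|\Phi\bar y-G^*\|_\mu^2\le\frac{|u|^2}{\eta\sT}+2\|\Phi u-G^*\|_\mu^2 .
\]

{\bf Noise.} We claim that $\Sigma_t:=\E[z_tz_t^\top]\preceq\eta\xi^2I$. This is true for $t=0$. If it holds for $t-1$, then $(I-\eta\Phi_t^\top\Phi_t)^2\preceq I-\eta\Phi_t^\top\Phi_t$ gives
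\[
\Sigma_t\preceq\eta\xi^2(I-\eta H)+\eta^2\xi^2H=\eta\xi^2I .
\]
The conditional mean of $z_{t+i}$ given the first $t$ examples is $(I-\eta H)^iz_t$. The matrix $H(I-\eta H)^i$ is positive semidefinite. Therefore
\[
\E[\bar z^\top H\bar z]\le\frac2{\sT^2}\sum_{t=0}^{\sT-1}\sum_{i=0}^{\sT-1}\tr\big(H(I-\eta H)^i\Sigma_t\big)\le\frac{2\xi^2}{\sT}\sum_j\big(1-(1-\eta\lambda_j)^\sT\big).
\]
Each term of the last sum is at most $\min\{1,\eta\sT\lambda_j\}$. \qed

\section{Approximation Bound}\label{app:approx}

Let $\mathrm{dis}_\nu(w,w')$ be the probability that a fresh probe gives $w$ and $w'$ different bits in block $\nu$.

\begin{lemma}[Signatures]\label{lem:sig}
Let $w_1,\dots,w_P\sim\tau$ be independent of $r$ probes, and fix a block $\nu$. Almost surely, these vectors have at most $2r^{d-1}$ distinct signatures. Let $\Delta_i$ be the maximum of $\mathrm{dis}_\nu(w_i,w_j)$ over the $w_j$ with the same signature as $w_i$. Then
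\[
\E[\Delta_i\mid w_1,\dots,w_P]\le(1+\log P)/r .
\]
\end{lemma}

\begin{proof}
A probe with zero attention output gives a constant bit. Every other probe defines a hyperplane that almost surely contains no $w_i$. Fact~\ref{f:cells} gives the first claim.

A pair with $\mathrm{dis}_\nu>t$ agrees on all probes with probability at most $e^{-rt}$. Hence the conditional expectation of $\Delta_i$ is at most $\int_0^\infty\min\{1,Pe^{-rt}\}\,dt=(1+\log P)/r$.
\end{proof}

For any matrices $Z_{\nu,j}\in\R^{d\times d}$, there is a vector $u$ with
\begin{equation}\label{eq:Z}
(\Phi(X)u)_\ell=\sum_{\nu,j}Z_{\nu,j}\,o_{\nu,\ell}\,\chi(q_{\nu,j},o_{\nu,\ell}),\qquad|u|^2=dJ\sum_{\nu,j}|Z_{\nu,j}|^2 .
\end{equation}
Indeed, give the neuron $(q_{\nu,j},\pm e_l)$ the component $u^W=\pm\frac{\sqrt m}{2}Z_{\nu,j}^\top e_l$, and set all other components to zero.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
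By homogeneity, assume $\|G\|_\cH=1$. Let $(V_\nu)$ be a minimal representation \eqref{eq:H}. For the $i$-th vector $w$ in the pool of block $\nu$, put $V_{\nu,i}=V_\nu(w)$ and $\chi_{\nu,i}=\chi(w,o_{\nu,\ell})$. The latter depends on $X$ and $\ell$.

{\bf Step 1: The whole pool.} Define $\wt G_\ell(X)=P^{-1}\sum_{\nu,i}V_{\nu,i}\,o_{\nu,\ell}\,\chi_{\nu,i}$. The summands are independent, and $\E\wt G=G$. Bounding each variance by the second moment gives $\E\|\wt G-G\|_\mu^2\le L/P$.

{\bf Step 2: One group.} Condition on the pools and probes. Fix a group $\Gamma$ with $g\le r$ members, and omit $\nu$ and $\ell$. Let $c$ be its first member and $I$ its random member. Assign to these two directions the matrices
\[
Z^{\rm rand}=\frac gPV_I,\qquad Z^{\rm first}=\frac1P\sum_{i\in\Gamma}V_i-Z^{\rm rand},
\]
with $Z^{\rm rand}$ on $I$ and $Z^{\rm first}$ on $c$. Assign zero to the padding directions, and define $u$ by \eqref{eq:Z}. The contribution of $\Gamma$ to a row of $\Phi u$ is
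\[
\frac1P\sum_{i\in\Gamma}V_i\,o\,\chi_c+\frac gPV_I\,o\,(\chi_I-\chi_c).
\]
Its mean over $I$ is $P^{-1}\sum_{i\in\Gamma}V_i\,o\,\chi_i$, which is the contribution of $\Gamma$ to $\wt G$. Its variance is at most $rP^{-2}\sum_{i\in\Gamma}|V_i|^2\mathbf 1\{\chi_i\ne\chi_c\}$.

{\bf Step 3: Total error.} By Step 2, $\Phi u$ has conditional mean $\wt G$, and hence mean $G$. The random members of different groups are conditionally independent. Sum the variances over groups and rows, and integrate over $X$. Since $i$ and $c$ share a signature, Lemma~\ref{lem:sig} gives
\[
\E\|\Phi u-\wt G\|_\mu^2\le\frac{Lr}{P^2}\sum_{\nu,i}\E\big[|V_{\nu,i}|^2\Delta_{\nu,i}\big]\le\frac{L(1+\log P)}P .
\]
The errors $\Phi u-\wt G$ and $\wt G-G$ are orthogonal in expectation, so the total is at most $L(2+\log P)/P$. The first bound follows from $\frac12k^{d/(d-1)}\le P\le k^2$.

{\bf Step 4: Norm.} Since $Z^{\rm first}=\E_IZ^{\rm rand}-Z^{\rm rand}$,
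\[
\E_I\big[|Z^{\rm first}|^2+|Z^{\rm rand}|^2\big]\le2\E_I|Z^{\rm rand}|^2\le\frac{2r}{P^2}\sum_{i\in\Gamma}|V_i|^2 .
\]
Summing over groups and using \eqref{eq:Z} gives $\E|u|^2\le dJ\cdot2r/P=12d$.
\end{proof}

\section{Scaling Law}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

{\bf Step 1: The hard family.} Let all rows of $X$ equal one vector $x\sim\tau$. Then $o_{\nu,\ell}=x$, whatever the $B_\nu$ are. Let $\Xi$ have independent $\mathcal N(0,\xi^2)$ entries, independent of $X$.

For a large real $K$, let $\psi_1,\dots,\psi_Q$ be the union of orthonormal bases of the harmonics of each odd degree at most $K$. By Fact~\ref{f:harm}, $Q\asymp K^{d-1}$ and $\sum_i\psi_i(x)^2=Q$.

Let $f$ lie in their span, with component $f_j$ in degree $j$. In \eqref{eq:H}, take $V_1(w)=\sum_jb_j^{-1}f_j(w)I_d$ and $V_\nu=0$ for $\nu>1$. Every row of the resulting function $G^f$ equals $f(x)x$ on the support of $\mu$. By \eqref{eq:bj}, there is a constant $c_1\ge\sqrt L$ such that
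\[
\|G^f\|_\mu=\sqrt L\,\|f\|_{L^2(\tau)},\qquad\|G^f\|_\cH\le c_1K^{d/2}\|f\|_{L^2(\tau)} .
\]
By Hoeffding's inequality, a Hamming ball of radius $Q/4$ contains at most a fraction $e^{-Q/8}$ of $\{\pm1\}^Q$. Greedy selection therefore gives a set $\mathcal S$ of at least $e^{Q/8}$ sign vectors with pairwise distances at least $Q/4$. Put
\[
a=\rho K^{-\beta}/c_1,\qquad f_\sigma=\frac a{\sqrt Q}\sum_i\sigma_i\psi_i\quad(\sigma\in\mathcal S).
\]
Then $\|f_\sigma\|_{L^2(\tau)}=a$ and $\sup|f_\sigma|\le a\sqrt Q$. Distinct $f_\sigma$ are at $L^2(\tau)$ distance between $a$ and $2a$.

Each target $G^*=G^{f_\sigma}$ satisfies Definition~\ref{def:class}. At a scale $K'\ge K$, take $G=G^*$, whose norm is at most $\rho K^{d/2-\beta}$. At a scale $K'<K$, take $G=0$, whose error is at most $\rho K^{-\beta}$. For $\beta=d/2$ we have $\|G^*\|_\cH\le\rho$.

{\bf Step 2: Too few examples.} The Kullback--Leibler divergence between the laws of $n$ examples under two of these targets is at most $2nLa^2/\xi^2$. By Fano's inequality, any rule that guesses a uniform $\sigma\in\mathcal S$ errs with probability at least
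\[
1-\frac{2nLa^2/\xi^2+\log2}{Q/8}.
\]
This is at least $1/2$ when $K=c_2(1+sn)^{1/(2\beta+d-1)}$ and $c_2$ is a large enough constant. An estimator at distance less than $a/2$ from the target identifies $\sigma$. So for some $\sigma$, we have $\Delta\cR\ge a^2/4$ with probability at least $1/2$. This gives the second term, for every estimator.

{\bf Step 3: Too few parameters.} Under the causal mask, the first row of $\att(\Lambda,B)$ equals the first row of $\Lambda$. Hence the first row of $F(X,\theta)-X$ is a function $g_\theta(x)$ built only from linear maps and ReLUs. Carry each residual coordinate $z$ as $\relu(z)-\relu(-z)$, and absorb $c_0,\varepsilon,\omega$ into the weights. Each coordinate of $g_\theta$ is then computed by a fixed ReLU architecture with $O(\sM)$ parameters and $O(N)$ layers. By Fact~\ref{f:pdim}, its pseudo-dimension is at most some $D\asymp\sM\log\sM$.

Clip every coordinate to $[-b,b]$, where $b=a\sqrt Q$. Clipping increases neither the pseudo-dimension nor the distance to any function $f_\sigma(x)x$. Rescale to $[0,1]$ and apply Fact~\ref{f:cover} to each coordinate with $t=1/(100dQ)$. The product of these covers is a cover of the clipped class in $L^2(\tau;\R^d)$. Its radius is at most $(4db^2t)^{1/2}=a/5$, and the logarithm of its size is $O(D\log Q)$.

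Suppose every function $f_\sigma(x)x$ is within $a/4$ of some $g_\theta$. Then each is within $a/4+a/5<a/2$ of an element of the cover. These elements are distinct for distinct $\sigma$, so $Q/8\lesssim D\log Q$. This is false when $K=c_3(\sM\log^2\sM)^{1/(d-1)}$ and $c_3$ is a large enough constant. For that $K$, there is a $\sigma$ for which every network has $\Delta\cR\ge a^2/16$. This gives the first term.

The larger of the two terms is at least half their sum, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

{\bf Upper bound.} Taking $K=1$ in Definition~\ref{def:class} shows that $\E|Y-X|^2\le\rho^2(1+\sqrt{NL})^2+Ld\xi^2$. So one value of $\alpha$ serves the whole class.

For $K\ge1$, put $k=\lceil K^{d-1}\rceil$. Then $\sM\asymp K^{d-1}$ and $r\le2K$. Apply Theorem~\ref{thm:oracle} with $\delta=0.1$ and the function $G$ that Definition~\ref{def:class} provides at scale $K$. With probability at least $0.9$,
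\begin{equation}\label{eq:K}
\Delta\cR(\bar F)\lesssim\rho^2K^{-2\beta}\log(eK)+\frac{\rho^2K^{d-2\beta}+\xi^2K^{d-1}}{\sT}.
\end{equation}
Now take $K=K_*$ and $\sT=\lfloor\frac12\min\{\sN,\sC/\sM\}\rfloor$. By the definition of $K_*$, both $\sN$ and $\sC/\sM$ are $\gtrsim K_*^{2\beta+d-1}/s$. Since $2\beta>1$ and $d\ge2$, for large $K_*$ we have
\[
\sT\gtrsim K_*^{2\beta+d-1}/s,\qquad r^2\le\sT,\qquad\rho^2K_*^{d-2\beta}\le\xi^2K_*^{d-1}.
\]
The second inequality shows that the cost \eqref{eq:cost} is within the budget. The other two show that the last term of \eqref{eq:K} is $O(\rho^2K_*^{-2\beta})$.

{\bf Lower bound.} Consider a learner with $n\le\sN$ and $\sM n\le\sC$. If $K_*^{2\beta+d-1}=s\sN$, the second term of Theorem~\ref{thm:lower} is already $\gtrsim\rho^2K_*^{-2\beta}$.

Otherwise $K_*^{2\beta+2d-2}=s\sC$. Put $l=\log K_*$, and define $K$ by $K^{2\beta+2d-2}=s\sC\,l^2$. There are two cases.
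\begin{itemize}
\item If $\sM\le K^{d-1}/l^2$, then $\sM\log^2\sM\lesssim K^{d-1}$.
\item If $\sM>K^{d-1}/l^2$, then $sn\le s\sC/\sM\le K^{2\beta+d-1}$.
\end{itemize}
In either case, Theorem~\ref{thm:lower} gives a distribution on which, with probability at least $1/2$,
\[
\Delta\cR\gtrsim\rho^2K^{-2\beta}=\rho^2K_*^{-2\beta}\,l^{-2\beta/(\beta+d-1)}\ge\rho^2K_*^{-2\beta}/l .
\]
The last step uses $\beta\le d/2\le d-1$. Finally, the two expressions in the definition of $K_*$ are equal exactly when $\sC=\sC^*$. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

{\bf Part 1.} For a large integer $r$, take $J=r^d$, $\sT=r^{2d-1}$ and $\eta=r^{1-d}$. Let $(V_\nu)$ be a minimal representation of $G^*$, and put $Z_{\nu,j}=V_\nu(q_{\nu,j})/J$ in \eqref{eq:Z}. As in Step 1 of the proof of Lemma~\ref{lem:approx}, $\E\|\Phi u-G^*\|_\mu^2\le L\rho^2/J$. Also $\E|u|^2\le d\rho^2$. The first two terms of Lemma~\ref{lem:sgd} are therefore $O(r^{-d})$ in expectation.

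For the third term, draw $r$ probes, which are used only in the analysis. Define $\Phi'$ from \eqref{eq:Phi} by replacing each indicator with that of the first direction in the same block and signature class. By Lemma~\ref{lem:sig}, the map $u\mapsto\Phi'u\in L^2(\mu)$ has rank $\varrho\le2Nd^2r^{d-1}$. The same lemma gives
\[
\E|\Phi(X)-\Phi'(X)|^2\le(d+1)NL(1+\log J)/r,
\]
because each changed indicator contributes at most $(d+1)/m$ to the squared Frobenius norm.

Let $\Pi$ be the orthogonal projection onto the kernel of $u\mapsto\Phi'u$. By Ky Fan's principle,
\[
\sum_{j>\varrho}\lambda_j\le\tr(\Pi H\Pi)=\E_X|(\Phi(X)-\Phi'(X))\Pi|^2\le\E_X|\Phi(X)-\Phi'(X)|^2 .
\]
Since $\eta\sT=r^d$, we obtain $\E\sum_j\min\{1,\eta\sT\lambda_j\}\lesssim r^{d-1}\log r$. Hence $\E\|\Phi\bar v-G^*\|_\mu^2\lesssim r^{-d}\log r$. Markov's inequality and Lemma~\ref{lem:couple} transfer this bound to $\bar F$, as in Theorem~\ref{thm:oracle}. Since $\sM\sT\asymp r^{3d-1}$, the largest $r$ within the budget gives the claim.

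{\bf Part 2.} Put $t=1/(2NJ)$, $x_\pm=e_1\cos t\pm e_2\sin t$ and $x_0=(x_++x_-)/2$. Let all rows of $X$ equal one point drawn uniformly from $\{x_-,x_0,x_+\}$. The set $\Omega=\{w:\ip w{x_+}>0>\ip w{x_0}\}$ has measure $t/(2\pi)$, and $\ip w{x_-}<0$ on it. Take
\[
V_1(w)=\rho\sqrt{2\pi/t}\;\mathbf 1_\Omega(w)\,e_1e_1^\top,\qquad V_\nu=0\quad(\nu>1).
\]
This target has norm at most $\rho$. Its rows vanish at $x_0$ and $x_-$, and equal $\rho\sqrt{t/(2\pi)}\,(\cos t)\,e_1$ at $x_+$.

A random direction separates $x_+$ from $x_-$ with probability $2t/\pi$. So with probability at least $1-1/\pi$, none of the $NJ$ directions does. On that event, every indicator in \eqref{eq:Phi} is constant on the three points. Each row $g$ of any $\Phi u$ then satisfies $g(x_+)+g(x_-)-2g(x_0)=0$. For the target, this combination has norm $\asymp\rho\sqrt t$. Hence every function $\id+\Phi u$ has excess risk $\gtrsim\rho^2t\gtrsim\rho^2/\sM$.

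This proves the claim if $\sM\le\sC^{d/(3d-1)}$. Otherwise the estimator reads at most $\sC^{(2d-1)/(3d-1)}$ examples, and the claim follows from the second term of Theorem~\ref{thm:lower} with $\beta=d/2$. \qed

\end{document}
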